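# Lower bounds for Precision Recall curves estimated with separately fitted, scale-free scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Precision Recall (PR) curves of generative models can be estimated by thresholding a score fitted on real and generated samples. Sykes, Simon and Rabin (2024) proved that the pooled kNN score yields consistent curves, and left open the case of other classifiers such as kernel discriminants. Their iPR and Parzen scores process each sample on its own, in a way that is invariant under similarities. We show that, with a train/validation split, no score of this kind is consistent at two different slopes over the distributions whose local dimension ranges between $m$ and $M>m$. For slopes in $[1/L,L]$, the smallest worst-case asymptotic relative bias is $L^{(M-m)/(M+m)}-1$, up to a factor depending only on $M$. When atoms are allowed ($m=0$) and scores may be randomized, it is exactly $(L-1)/2$, and we characterize all achievable bias profiles. Last, we construct two nearly singular distributions whose Parzen curve converges to a nearly perfect one.

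## 1 Introduction

In this article, we ask which families of classifiers can estimate the PR curve between a real distribution $P$ and a generated one $Q$. The curve was introduced by Sajjadi et al. (2018) to tell a lack of fidelity from a lack of diversity. Simon et al. (2019) identified each of its points with a weighted Bayes risk. Sykes et al. (2024) used this fact to turn the scalar metrics of Kynkäänniemi et al. (2019) and Naeem et al. (2020) into entire curves: one fits a score, then optimizes its threshold on validation data for each slope of the PR plane.

They proved consistency for one of their four scores, the kNN vote in the pooled sample. Two others, iPR and Parzen, build one model of the real sample and one of the generated sample, each with its own data-driven length scale. This design is attractive, since the real model is computed once and no unit of length has to be chosen. One may hope that any mismatch between the two scales is absorbed by the optimized threshold, or could be removed by a better choice of models.

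We show that this hope fails when the data have components of different dimensions, a situation reported for image datasets by Brown et al. (2023). Our contributions are the following, all for estimators using a data split. First, we prove a lower bound for every score that combines a similarity-invariant description of the real sample with one of the generated sample. The descriptions may be arbitrarily rich and may be combined in any way. Over data of mixed dimension, such a score can be consistent at any one prescribed slope, but never at two. Second, we show that the bound has the right order, and we obtain the exact answer for randomized scores when atoms are allowed. Last, we give two explicit examples. In one of them, the Parzen estimator reports precision $1$ and recall $1-a$ for distributions at total variation distance $1-2a$.

## 2 Background on PR curves and their estimators

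### 2.1 The curve and its dual form

Let $P,Q$ be distributions on $\mathbb R^d$, with densities $p,q$ with respect to $\mu=P+Q$. A classifier $f$ outputs $1$ for "real" and $0$ for "generated". For a slope $\lambda\in(0,\infty)$, its risk is $R_\lambda(f)=\lambda\int(1-f)\,dP+\int f\,dQ$. Precision and recall are
$$\alpha_\lambda=\int\min(\lambda p,q)\,d\mu,\qquad \beta_\lambda=\alpha_\lambda/\lambda .$$
The dual form $\alpha_\lambda=\min_fR_\lambda(f)$ follows from
$$R_\lambda(f)-\alpha_\lambda=\int\big[(\lambda p-q)_+(1-f)+(q-\lambda p)_+f\big]\,d\mu. \tag{1}$$
The region under the curve is $\{(b,\lambda b):\lambda>0,\ 0\le b\le\beta_\lambda\}$, and its area is $\frac12\int_0^\infty\beta_\lambda^2\,d\lambda$. Sykes et al. (2024) assess an estimator by the intersection over union (IoU) of the true and estimated regions.

### 2.2 Curves estimated from a score

Let $\mathcal X\sim P^{\otimes n}$ and $\mathcal Y\sim Q^{\otimes n}$ be independent training samples. A *score* is a measurable function $S(\mathcal X,\mathcal Y,z)\in[-\infty,\infty]$, given for each $n$. Its classifiers are $\mathbb 1\{S\ge\tau\}$ and $\mathbb 1\{S>\tau\}$ for $\tau\in[-\infty,\infty]$, which include the two constants. The estimate $\hat\alpha_\lambda$ is their smallest empirical risk on independent validation samples of size $n$.

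We write $\alpha^S_\lambda\ge\alpha_\lambda$ for the infimum of their true risks. The expected uniform error of an empirical distribution function is $O(n^{-1/2})$, so
$$\mathbb E|\hat\alpha_\lambda-\alpha_\lambda^S|=O\big((1+\lambda)n^{-1/2}\big). \tag{2}$$
In lower bounds we may assume $S\in[0,1]$, after an increasing bijection. Then $\alpha_\lambda^S$ is also the infimum over the classifiers $\mathbb 1\{S\ge\tau\}$ with $\tau$ rational.

The families of Sykes et al. (2024) consist of level sets of a ratio of two counts, with $0/0=1$ and extreme thresholds understood as limits.

**kNN.** One counts the real and the generated points among the $k$ nearest neighbors of $z$ in $\mathcal X\cup\mathcal Y$.

**iPR.** One counts the points of $\mathcal X$ whose kNN ball within $\mathcal X$ contains $z$, and likewise for $\mathcal Y$.

**Parzen.** One counts the points of $\mathcal X$ in $B(z,\rho_{\mathcal X})$, where $\rho_{\mathcal X}$ is the mean kNN radius within $\mathcal X$, and likewise for $\mathcal Y$.

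### 2.3 Known guarantees and obstructions

For kNN, Sykes et al. (2024) show that $\mathbb E\hat\alpha_\lambda\to\alpha_\lambda$ at every slope $\lambda\in(0,\infty)$ when $k\to\infty$ and $k/n\to0$. The follow-up work of Sykes et al. (2025) considers general ratios of matching scores. It bounds the bias of a kernel score with one deterministic bandwidth, for subgaussian distributions with Sobolev densities. Antos et al. (1999) show that estimates of a Bayes risk can converge arbitrarily slowly, which does not rule out consistency.

Class-specific bandwidths were analyzed for smooth densities by Hall and Kang (2005). Adjusting the threshold to compensate for the bias of Parzen and kNN density estimates goes back at least to Fukunaga and Hummels (1987). The fact that smoothed densities scale with a power depending on the dimension also underlies the manifold overfitting of Loaiza-Ganem et al. (2022).

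The closest impossibility result we know is that of Long et al. (2007), in a framework inspired by Goldberg (2001). They give a classification problem that can be learned discriminatively but not by modeling each class separately. The obstruction below is different. Each weighted classification problem can be solved by a separately fitted score, but no such score solves two of them over the whole class.

## 3 Separate scores and their limits

### 3.1 A common interpretation of iPR and Parzen

A *similarity* is a map $x\mapsto sRx+b$ with $s>0$ and $R$ a rotation.

**Definition 3.1 (separate score).** A score is *separate* if, for each $n$,
$$S(\mathcal X,\mathcal Y,z)=\Phi\big(\phi(\mathcal X,z),\psi(\mathcal Y,z)\big),$$
where $\phi(g\mathcal X,gz)=\phi(\mathcal X,z)$ and $\psi(g\mathcal Y,gz)=\psi(\mathcal Y,z)$ for all similarities $g$. The maps $\phi,\psi$ take values in arbitrary sets. All three maps may depend on a random seed independent of the data, provided the invariance holds for each value of the seed.

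The iPR and Parzen scores are separate for every $k$. Ratios of positive, similarity-equivariant density estimates are covered too, whatever the kernel or the bandwidth selector. Indeed, multiplying each estimate by the $d$-th power of the diameter of its sample makes it invariant, and only reparameterizes the thresholds when the diameters are nonzero. By contrast, kNN compares distances to $\mathcal X$ with distances to $\mathcal Y$.

We use the definition through one identity. Fix the samples and the seed, and put
$$\Psi(u,v)=\Phi\big(\phi(\mathcal X,u),\psi(\mathcal Y,v)\big)=S(\mathcal X-u,\mathcal Y-v,0).$$
Then, for all similarities $g,h$,
$$S(\mathcal X,g\mathcal Y,gv)=\Psi(gv,v),\qquad S(h\mathcal X,\mathcal Y,hu)=\Psi(u,hu). \tag{3}$$
One function $\Psi$ therefore governs all relative placements of the two samples. We call $(u,v)$ a *crossing* of $g$ and $h$ if $u=gv$ and $v=hu$. At a crossing, the two scores in (3) coincide.

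### 3.2 Data of mixed dimension

Fix integers $0\le m<M\le d$. Let $\mathcal M_{m,M}$ be the set of distributions $P$ such that, for $P$-almost every $z$, the ratio $P(B(z,\rho))/\rho^j$ has a finite positive limit as $\rho\to0$ for some integer $j=j(z)\in[m,M]$. This class contains the finite mixtures of distributions with densities on $C^1$ submanifolds of dimensions between $m$ and $M$. Dimension $0$ corresponds to atoms. Our lower bounds use only finite mixtures of uniform distributions on flat pieces of dimensions $m$ and $M$.

The worst-case asymptotic relative bias of a score is
$$\mathcal E_S(\lambda)=\sup_{P,Q\in\mathcal M_{m,M}:\ \alpha_\lambda>0}\ \limsup_{n\to\infty}\ \frac{\mathbb E\hat\alpha_\lambda-\alpha_\lambda}{\alpha_\lambda}.$$
It is the same for precision and recall. For the pooled kNN score, it vanishes at every slope.

### 3.3 Consistency analysis

**Theorem 3.2.** *Let $0\le m<M\le d$ and $0<\lambda_-\le\lambda_+<\infty$. Put $L=\sqrt{\lambda_+/\lambda_-}$ and $\theta=\frac{M-m}{M+m}$. Then:*

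1. *Every separate score satisfies*
$$\max\{\mathcal E_S(\lambda_-),\mathcal E_S(\lambda_+)\}\ \ge\ \frac{5^{-M}}{768}\,(L^\theta-1).$$
2. *Some non-randomized separate score satisfies $\mathcal E_S(\lambda)\le L^\theta-1$ for all $\lambda\in[\lambda_-,\lambda_+]$.*

*In particular, a separate score is consistent over $\mathcal M_{m,M}$ at no more than one slope in $(0,\infty)$, and any one slope can be achieved.*

With atoms, the trade-off between slopes can be described exactly.

**Theorem 3.3.** *Let $m=0$, $1\le M\le d$ and $e:(0,\infty)\to[0,\infty]$. A possibly randomized separate score with $\mathcal E_S\le e$ exists if and only if*
$$\frac{e(\lambda_-)}{r/\lambda_--1}+\frac{e(\lambda_+)}{\lambda_+/r-1}\ \ge\ 1\qquad\text{for all }0<\lambda_-<r<\lambda_+<\infty. \tag{4}$$
*Consequently, over such scores and for every $L\ge1$,*
$$\min_S\ \sup_{1/L\le\lambda\le L}\mathcal E_S(\lambda)=\frac{L-1}{2}.$$

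Each achievable profile is obtained with one randomized classifier, the same for all slopes. When $m=0$, sweeping the threshold thus brings nothing in the worst case.

The obstruction also shows in the IoU.

**Theorem 3.4.** *Let $0\le m<M\le d$. For every separate score and every $\varepsilon>0$, there are $P,Q\in\mathcal M_{m,M}$, not mutually singular, such that*
$$\limsup_{n\to\infty}\mathbb P(\mathrm{IoU}\le\varepsilon)\ge\tfrac12-\varepsilon .$$

*Outline of the proofs.* Complete proofs are in Appendices A and B. We take two templates, each made of an $M$-dimensional body and many $m$-dimensional sheets. One template is shrunk and placed inside the other so that exactly one pair of sheets is aligned.

Shrinking raises the density of the body more than that of the sheets. The correct order of the scores on the body and on the shared sheet therefore depends on which template was shrunk. Two opposite placements using the same sheets cross on those sheets, which forces an inequality between their thresholds. Two independent placements typically cross in the body, which forces the reverse inequality. Four placements close a cycle.

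The upper bounds compare the distances from $z$ to suitably ranked neighbors in the two samples.

## 4 Toy examples

### 4.1 Two atoms and an interval

The cycle already appears on the real line, where it gives an absolute error at moderate slopes. Let $\nu$ be uniform on $[0,1]$, and put
$$P_0=\tfrac1{10}(\delta_0+\delta_1)+\tfrac45\nu,\qquad g_{i,s}(x)=i+s(x-i),\qquad i\in\{0,1\},\ 0<s<\tfrac12 .$$

**Proposition 4.1.** *For every separate score on $\mathbb R$, there is a map $g=g_{i,s}$ for which one of the following holds:*

- *$\limsup_n(\mathbb E\hat\alpha_{3/2}-\alpha_{3/2})\ge\frac1{80}$ for the pair $(P_0,g_\#P_0)$;*
- *$\limsup_n(\mathbb E\hat\beta_{2/3}-\beta_{2/3})\ge\frac1{80}$ for the pair $(g_\#P_0,P_0)$.*

*Proof.* Fix the seed and two independent samples from $P_0$, hence $\Psi$. Consider a threshold $\tau$. For the pair $(P_0,g_\#P_0)$ with $g=g_{i,s}$, put
$$e_1=\mathbb 1\{\Psi(i,i)<\tau\},\qquad e_2=\nu\{v:\Psi(gv,v)\ge\tau\}.$$
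For the pair $(h_\#P_0,P_0)$ with $h=g_{i,s}$, put
$$e_1=\mathbb 1\{\Psi(i,i)\ge\tau\},\qquad e_2=\nu\{u:\Psi(u,hu)<\tau\}.$$
By (1) and (3), the excess $R_{3/2}-\alpha_{3/2}$ in the first case, and $\frac32R_{2/3}-\beta_{2/3}$ in the second, is at least
$$\tfrac1{20}e_1+\tfrac45(1-\tfrac32s)e_2\ \ge\ \tfrac1{20}(e_1+4e_2).$$

Assign a threshold to each pair in any measurable way. Draw maps $G_0,G_1$ for the first kind of pair and $H_0,H_1$ for the second, with the indicated fixed points and independent scales uniform on $(0,\frac12)$.

The maps $G_i,H_i$ cross at $(i,i)$. The maps $G_0,H_1$, with scales $s,s'$, cross at $v=(1-s')/(1-ss')$. Since $|\partial v/\partial s'|\ge1-s\ge\frac12$, the law of $v$ given $G_0$ is at most $4\nu$. By symmetry the same bound holds for $u$ given $H_1$, and for the crossing of $G_1$ and $H_0$.

If none of the eight inequalities defining $e_1,e_2$ held at these four crossings, we would have
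$$\tau(G_0)<\tau(H_0)<\tau(G_1)<\tau(H_1)<\tau(G_0).$$
By the union bound, the four expectations of $e_1+4e_2$ sum to at least $1$. The average excess is thus at least $1/80$.

Apply this to nearly optimal rational thresholds and average over the samples and the seed. The bound holds for every $n$, so the reverse Fatou lemma and (2) give a fixed pair as claimed. ∎

### 4.2 The Parzen curve on three cubes

For the Parzen score, the absolute error can be nearly maximal, without atoms. Let $1\le m<M\le d$ and $0<a\le\frac13$. Take three disjoint compact cubes in $\mathbb R^d$: a unit $m$-cube $C_1$, a unit $M$-cube $C_2$, and an $M$-cube $C_3$ of side $\ell=a^{-3}$. With $U_i$ uniform on $C_i$, set
$$P=(1-2a)U_1+aU_2+aU_3,\qquad Q=aU_1+(1-a)U_2 .$$
These distributions overlap very little, since $\alpha_1=2a$.

**Proposition 4.2.** *If $k\to\infty$ and $k/n\to0$, then for every $\lambda\in(0,\infty)$ the Parzen estimate with split satisfies*
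$$\hat\alpha_\lambda\to\min\{1,(1-a)\lambda\}\quad\text{in probability}.$$
*The limit curve is the rectangle with precision $1$ and recall $1-a$.*

*Proof.* Let $\epsilon_n=(k/n)^{1/M}$, and let $V_j$ be the volume of the unit $j$-ball. We first find the bandwidths.

Consider a sample point in the relative interior of an $M$-cube on which the density is $b$. By the binomial law of large numbers, its kNN radius divided by $\epsilon_n$ tends in probability to $(V_Mb)^{-1/M}$. On $C_1$ the radius has order $(k/n)^{1/m}$, so the limit is $0$.

These rescaled radii are uniformly integrable. Indeed, there is $c_0>0$ such that every open ball centered on the support, of radius $\rho$ at most the diameter of the support, has mass at least $c_0\rho^M$. By exchangeability, the open kNN ball has expected mass at most $k/n$. The rescaled radii thus have $M$-th moment at most $1/c_0$, and $M\ge2$.

The convergence therefore holds in $L^1$. Averaging over each sample gives, in probability,
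$$\frac{\rho_{\mathcal X}}{\epsilon_n}\to V_M^{-1/M}(1+\ell)a^{1-1/M},\qquad \frac{\rho_{\mathcal Y}}{\epsilon_n}\to V_M^{-1/M}(1-a)^{1-1/M}.$$
The ratio $T$ of these limits satisfies $T\ge(1+\ell)a>a^{-2}$.

At a relative interior point of a $j$-cube with density $b>0$, the ball of radius $t\epsilon_n$ contains $(1+o_{\mathbb P}(1))\,nbV_j(t\epsilon_n)^j$ sample points, because $n\epsilon_n^j\ge k\to\infty$. By monotonicity in $t$, this applies to the random bandwidths too. The score thus tends in probability to
$$\frac{1-2a}{a}\,T^m\ \text{ on }C_1,\qquad \frac a{1-a}\,T^M\ \text{ on }C_2,\qquad +\infty\ \text{ on }C_3 .$$
These values are strictly increasing, since $T^{M-m}>a^{-2}$.

Describe a classifier by the fractions of $C_1,C_2,C_3$ that it labels real. Uniformly over thresholds, this vector lies within $o_{\mathbb P}(1)$ of the polygonal path through $(0,0,0)$, $(0,0,1)$, $(0,1,1)$ and $(1,1,1)$. The risk is affine in the vector, and its values at these vertices are
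$$\lambda,\qquad(1-a)\lambda,\qquad(1-2a)\lambda+1-a,\qquad1 .$$
The third value is at least the second if $a\lambda\le1-a$, and at least the fourth otherwise. The second is approached by a large fixed threshold, and the fourth is attained by a constant classifier. We conclude with (2). ∎

## 5 Discussion and perspectives

### 5.1 The role of each assumption

**Separate fitting.** Suppose that $\Phi$ may also read the ratio of the two sample diameters. It can then merge the two normalized lists of distances to $z$ and compute the kNN score. For samples of nonzero diameter, one shared number thus removes the obstruction. Our theorems show that tuning a threshold afterwards cannot replace that number.

**Invariance.** Consider counts in balls of a common deterministic radius $\rho_n\to0$ with $n\rho_n^M\to\infty$. They are fitted separately, and their ratio converges to $p/q$ by (10) below. This score is consistent on $\mathcal M_{m,M}$, but it depends on the unit of length.

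**Mixed dimension.** If $m=M\ge1$, the score of Appendix B is consistent at every slope. Our results therefore do not conflict with the good behavior of Parzen in the Gaussian experiments of Sykes et al. (2024).

### 5.2 What remains open

The general lower bounds concern estimators with a data split. They hold along a subsequence of sample sizes, for a pair that depends on the score. The pairs of Appendix A may have a small overlap, which is why the theorems use relative measures of error. Proposition 4.1 gives an absolute bound on the line, but we do not know the best constant. For $m\ge1$, we also do not know the optimal dependence on $M$ in Theorem 3.2.

## 6 Conclusion

We have determined how far the consistency theorem for kNN PR curves extends to separately fitted, similarity-invariant scores. With a data split and over data of mixed dimension, it extends to one slope. Over a range of slopes, the best worst-case relative bias grows with exponent $(M-m)/(M+m)$. In practice, this supports using a common length scale for the two samples, and adding mixtures of different dimensions to the benchmarks on which PR estimators are compared.

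## A Proof of the lower bounds

### A.1 A crossing lemma

Put $c=M-m$, and write points of $\mathbb R^m\times\mathbb R^c\subset\mathbb R^d$ as $(x^\parallel,x^\perp)$. Let $B^j$ be the closed unit ball of $\mathbb R^j$, with $B^0$ a point. The *body* is $K=B^m\times B^c$, with uniform distribution $\nu$. The *sheet* at $\xi\in B^c$ is $F_\xi=B^m\times\{\xi\}$, with uniform distribution $\sigma_\xi$.

Fix $0<s_1<s_0<1$ with $s_0-s_1\le\delta/4$, where $\delta=(1-s_0)/2$. A random parameter $\omega=(t,s,R)$ has three independent components:

- $t$ is uniform on $\delta B^m$;
- $s$ is uniform on $(s_1,s_0)$;
- $R$ follows the Haar measure of $SO(c)$ conditioned on $\|R-\mathrm{Id}\|<\delta/4$.

Given points $\xi_i,\zeta_i\in\delta B^c$ for $1\le i\le N$, define the *placements*
$$g_{i,\omega}(v)=\big(t+sv^\parallel,\ \xi_i+sR(v^\perp-\zeta_i)\big),\qquad h_{i,\omega}(u)=\big(t+su^\parallel,\ \zeta_i+sR(u^\perp-\xi_i)\big).$$
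We identify a placement with its parameters $(i,\omega)$. It extends to a similarity of $\mathbb R^d$ by multiplying the remaining coordinates by $s$.

Since $\delta+s(1+\delta)\le1$, placements are contractions of $K$ into itself. Any $g$ and $h$ therefore have a unique crossing, and it lies in $K\times K$. Their linear parts $A,A'$ are within $\delta/2$ of $s_0\mathrm{Id}$ in operator norm. Hence $\mathrm{Id}-A'A$, which is invertible, satisfies
$$\|\mathrm{Id}-A'A\|\le1-s_0^2+\delta\le5\delta. \tag{5}$$

For a Borel function $\Psi:K\times K\to[0,1]$ and a threshold $\tau$, define the errors of placements with index $i$ by
$$\begin{aligned}
e_1(g,\tau)&=\sigma_{\zeta_i}\{v:\Psi(gv,v)<\tau\},& e_2(g,\tau)&=\nu\{v:\Psi(gv,v)\ge\tau\},\\
e_1(h,\tau)&=\sigma_{\xi_i}\{u:\Psi(u,hu)\ge\tau\},& e_2(h,\tau)&=\nu\{u:\Psi(u,hu)<\tau\}.
\end{aligned}$$
Fix $\varepsilon\in(0,1)$, and put $C=5^M$ and $\eta=\varepsilon^2/(12C)$. A placement is *good* if some rational $\tau$ makes both of its errors at most $\eta$. Otherwise it is *bad*.

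Finally, let $G=g_{I,\omega}$ and $H=h_{I,\tilde\omega}$, where $I$ is uniform on $\{1,\dots,N\}$ and $I,\omega,\tilde\omega$ are independent.

**Lemma A.1.** *There are $N$ and pairwise distinct points $\xi_i,\zeta_i$ such that, for every $\Psi$,*
$$\mathbb P(G\text{ is bad})+\mathbb P(H\text{ is bad})\ge1-\varepsilon .$$

*Proof.* Let $(G',H')$ be an independent copy of $(G,H)$, built on the same points.

**Step 1: crossings on a sheet.** The crossing $(u,v)$ of $G$ and $H$ has $u^\perp=\xi_I$, $v^\perp=\zeta_I$ and
$$v^\parallel=\frac{\tilde t+\tilde st}{1-s\tilde s}.$$
Here $\tilde t$ is uniform on $\delta B^m$ and $1-s\tilde s\le5\delta$. The law of $v$ given $G$ is therefore at most $C\sigma_{\zeta_I}$. Symmetrically, the law of $u$ given $H$ is at most $C\sigma_{\xi_I}$.

**Step 2: crossings in the body.** Fix a placement $g$ with linear part $A$. For $\xi,\zeta\in\delta B^c$, build $h$ from $(\xi,\zeta)$ and a random parameter $(t',s',R')$. Let $\pi_{g,\xi,\zeta}$ be the law of the coordinate $v$ of the crossing of $g$ and $h$. Let $\bar\pi_g$ be its average over independent uniform $\xi,\zeta\in\delta B^c$.

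The equation $v=h(gv)$ reads
$$(\mathrm{Id}-A'A)v=(t',\zeta)+A'\big(g(0)-(0,\xi)\big).$$
In the average, $(t',\zeta)$ is uniform on $\delta K$ and independent of $(A',\xi)$. By (5), the determinant of $\mathrm{Id}-A'A$ on $\mathbb R^M$ has absolute value at most $(5\delta)^M$. Hence
$$\bar\pi_g\le C\nu. \tag{6}$$

We claim that $\pi_{g,\xi,\zeta}\ll\nu$ whenever $g^\perp(\zeta)\ne\xi$, and so for almost every $(\xi,\zeta)$. Here $g^\perp$ is the action of $g$ on the second block of coordinates.

The point $x=v^\perp$ is a smooth function of $(s',R')$. It solves $x=\zeta+s'R'y$ with $y=g^\perp(x)-\xi$. We have $y\ne0$, since otherwise $x=\zeta$ and $g^\perp(\zeta)=\xi$. Vary $\log s'$ at speed $b\in\mathbb R$, and vary $R'$ in the direction $\Xi R'$ with $\Xi$ skew-symmetric. Then
$$(\mathrm{Id}-s'sR'R)\,\dot x=(b\,\mathrm{Id}+\Xi)\,s'R'y .$$
The right-hand side ranges over all of $\mathbb R^c$, because $y\neq0$. Thus $(s',R')\mapsto x$ is a submersion, and $x$ has an absolutely continuous law. Given $(s',R')$, the coordinate $v^\parallel$ is an invertible affine function of $t'$. The claim follows from Fubini's theorem.

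**Step 3: choice of the sheets.** For the crossing of $G$ and $H'$, the law of $v$ given $G$ is
$$\pi^N_G=\frac1N\sum_{l=1}^N\pi_{G,\xi_l,\zeta_l}.$$
Draw all the points independently and uniformly in $\delta B^c$. Given $(I,\xi_I,\zeta_I,\omega)$, the densities of the $N-1$ terms with $l\ne I$ are i.i.d. elements of $L^1(\nu)$. They have norm one, and their mean is the density of $\bar\pi_G$.

In a separable Banach space, averages of i.i.d. variables with integrable norm converge almost surely in norm to their mean (Ledoux and Talagrand, 1991, Ch. 7). The remaining term has weight $1/N$, and the law of $(\xi_I,\zeta_I,\omega)$ does not depend on $N$. Bounded convergence gives $\mathbb E\|\pi_G^N-\bar\pi_G\|_{TV}\to0$. The symmetric statement holds for the law of $u$ given $H'$.

We now fix $N$ and a realization of distinct points for which both expected distances are at most $\eta$. This choice does not involve $\Psi$.

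**Step 4: the cycle.** Fix $\Psi$. For each good placement, let $\tau(\cdot)$ be the first suitable threshold in an enumeration of $\mathbb Q$. Let $\mathcal A(g,h)$ be the event that $g$ and $h$ are good and $\tau(g)<\tau(h)$.

By Step 1, the probability that $G,H$ are good and their crossing violates $\tau(G)\le\Psi(u,v)<\tau(H)$ is at most $2C\eta$. Hence
$$\mathbb P(G,H\text{ good})\le\mathbb P(\mathcal A(G,H))+2C\eta .$$
By (6) and Step 3, the probability that $G,H'$ are good and their crossing violates $\tau(H')\le\Psi(u,v)<\tau(G)$ is at most $2(C\eta+\eta)\le3C\eta$. Hence
$$\mathbb P(\mathcal A(G,H'))=\mathbb P(\mathcal A(G',H))\le3C\eta .$$

If $\mathcal A(G,H)$ and $\mathcal A(G',H')$ both hold, then so does $\mathcal A(G,H')$ or $\mathcal A(G',H)$. Otherwise we would have
$$\tau(G)<\tau(H)\le\tau(G')<\tau(H')\le\tau(G).$$
By independence, $\mathbb P(\mathcal A(G,H))^2\le6C\eta=\varepsilon^2/2$. Therefore
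$$\mathbb P(G,H\text{ good})\le\varepsilon/\sqrt2+\varepsilon^2/6\le\varepsilon. \qquad ∎$$

### A.2 The hard pairs

Let $r,W>0$. Let $L_+,L_-$ satisfy $L_\pm s^M<1<L_\pm s^m$ for all $s\in(s_1,s_0)$, and put $\lambda_+=rL_+$ and $\lambda_-=r/L_-$.

Take the points of Lemma A.1 and two further distinct points $\xi_0,\zeta_0\in\delta B^c$. With $w=1/((1+r)(W+N))$, define the templates
$$\begin{aligned}
P_0&=w\Big(W\nu+\sum_{i=1}^N\sigma_{\xi_i}\Big)+\big(1-w(W+N)\big)\sigma_{\xi_0},\\
Q_0&=rw\Big(W\nu+\sum_{i=1}^N\sigma_{\zeta_i}\Big)+\big(1-rw(W+N)\big)\sigma_{\zeta_0}.
\end{aligned}$$
We examine the pair $(P_0,g_\#Q_0)$ at slope $\lambda_+$, and the pair $(h_\#P_0,Q_0)$ at slope $\lambda_-$. All these distributions belong to $\mathcal M_{m,M}$.

For $g=g_{i,\omega}$, the set $gF_{\zeta_l}$ meets $F_{\xi_j}$ only if $\xi_j-\xi_i=sR(\zeta_l-\zeta_i)$. Except for finitely many values of $s$, this forces $j=l=i$. The same holds for $h$. We discard the exceptional values.

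The two distributions of a pair are then mutually singular outside two pieces: the shrunk sheet of index $i$, and the shrunk body with all sheets removed. Both distributions are uniform on each piece, with the following masses.

| Pair | Sheet: real, generated | Body: real, generated |
|---|---|---|
| $(P_0,g_\#Q_0)$ | $ws^m,\ \ rw$ | $wWs^M,\ \ rwW$ |
| $(h_\#P_0,Q_0)$ | $w,\ \ rws^m$ | $wW,\ \ rwWs^M$ |

With $\chi_+=rw$ and $\chi_-=rw/L_-$, this gives
$$\alpha_{\lambda_\pm}=\chi_\pm(1+WL_\pm s^M). \tag{7}$$

Fix a separate score. Draw $\mathcal X\sim P_0^{\otimes n}$, $\mathcal Y\sim Q_0^{\otimes n}$ and the seed, and form $\Psi$ as in Section 3.1. Then $(\mathcal X,g\mathcal Y)$ and $(h\mathcal X,\mathcal Y)$ have the laws of the training samples of the two pairs. By (1) and (3), the classifier $\mathbb 1\{S\ge\tau\}$ has excess risk at least
$$\chi_\pm\big[(L_\pm s^m-1)e_1+W(1-L_\pm s^M)e_2\big].$$

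Put $\eta'=\eta$ if $m\ge1$. Put $\eta'=1$ if $m=0$, in which case $e_1\in\{0,1\}$. For a bad placement, every rational threshold has $e_1\ge\eta'$ or $e_2\ge\eta$. Hence
$$\alpha^S_{\lambda_\pm}-\alpha_{\lambda_\pm}\ge\chi_\pm\min\big\{\eta'(L_\pm s^m-1),\ \eta W(1-L_\pm s^M)\big\}. \tag{8}$$

Let $b_n(\cdot)$ be the probability, over the samples and the seed, that a given placement is bad. Lemma A.1 gives $\mathbb Eb_n(G)+\mathbb Eb_n(H)\ge1-\varepsilon$ for all $n$. By the reverse Fatou lemma, there are fixed, non-exceptional placements $g,h$ with
$$\limsup_n b_n(g)+\limsup_n b_n(h)\ge1-\varepsilon .$$
Since $\alpha^S_\lambda\ge\alpha_\lambda$ always holds, (2), (7) and (8) yield
$$\frac{\mathcal E_S(\lambda_+)}{\Delta_+}+\frac{\mathcal E_S(\lambda_-)}{\Delta_-}\ge1-\varepsilon, \tag{9}$$
where
$$\Delta_\pm=\inf_{s_1<s<s_0}\frac{\min\{\eta'(L_\pm s^m-1),\ \eta W(1-L_\pm s^M)\}}{1+WL_\pm s^M}.$$
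These quantities are positive for the choices below.

### A.3 Choice of the parameters

**Theorem 3.2, item 1.** Assume $L>1$, and put $D=L^\theta$. Take
$$r=\sqrt{\lambda_-\lambda_+},\qquad L_\pm=L,\qquad W=D,\qquad s_0=L^{-2/(m+M)}.$$
Then $Ls_0^m=D$ and $Ls_0^M=1/D$. Choose $s_1$ close enough to $s_0$ that $Ls_1^m-1\ge(D-1)/2$.

The minimum in (8) is at least $\eta(D-1)/2$, and $1+WLs^M\le2$. Thus $\Delta_\pm\ge\eta(D-1)/4$. With $\varepsilon=\frac12$ we have $\eta=5^{-M}/48$, and (9) gives
$$\max_\pm\mathcal E_S(\lambda_\pm)\ge\frac{\eta(D-1)}{16}=\frac{5^{-M}}{768}(D-1). \qquad ∎$$

**Theorem 3.3, necessity of (4).** Take $L_+=\lambda_+/r$, $L_-=r/\lambda_-$ and $W=\max(L_+,L_-)/\eta$. The number $\eta$ does not depend on $s_0$. Since $m=0$, we have $\Delta_\pm\to L_\pm-1$ as $s_0\to0$. Letting $s_0\to0$ and then $\varepsilon\to0$ in (9) shows that $\mathcal E_S$ satisfies (4). So does every $e\ge\mathcal E_S$. ∎

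**Theorem 3.4.** Assume $\varepsilon<\frac12$. Use the parameters of Theorem 3.2 with this $\varepsilon$, with $r=1$, and with $L$ to be chosen. One of the two fixed placements has $\limsup_nb_n\ge(1-\varepsilon)/2$. We consider its pair.

A piece with masses $x,y$ contributes $\min(x,y/\lambda)$ to $\beta_\lambda$, and $\frac12\int_0^\infty\min(x,y/\lambda)^2d\lambda=xy$. By Minkowski's inequality and the table, the true region has area at most
$$w^2\big(s^{m/2}+Ws^{M/2}\big)^2\le4w^2D/L .$$

The function $\hat\alpha_\lambda$ is nondecreasing in $\lambda$, and $\hat\beta_\lambda=\hat\alpha_\lambda/\lambda$ is nonincreasing. The estimated region therefore has area at least $\hat\alpha_\lambda^2/\lambda$ for every $\lambda$.

When the placement is bad, (2) and (8) give $\hat\alpha_{\lambda_\pm}\ge\chi_\pm\eta(D-1)/2$ outside an event of vanishing probability, because $\alpha_{\lambda_\pm}>0$. As $\chi_\pm^2/\lambda_\pm=w^2/L$, we obtain
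$$\mathrm{IoU}\le\frac{\text{true area}}{\text{estimated area}}\le\frac{16D}{\eta^2(D-1)^2}.$$
This is below $\varepsilon$ for large $L$, since $\eta$ does not depend on $L$. ∎

## B Proof of the upper bounds

### B.1 A score based on neighbor distances

We adapt the classical comparison of class-wise neighbor distances (see Fukunaga and Hummels, 1987). Let $\rho_k(\mathcal X,z)$ be the distance from $z$ to its $k$-th nearest neighbor in $\mathcal X$. For $\Lambda\in(0,\infty)$, put $k=\lfloor\sqrt n\rfloor$ and $k'=\min(n,\lceil\Lambda k\rceil)$. Define $S^\Lambda$ by the first applicable rule:

1. If $z$ is a training point, $S^\Lambda=+\infty$ when $\Lambda\,\#\{x\in\mathcal X:x=z\}\ge\#\{y\in\mathcal Y:y=z\}$, and $S^\Lambda=-\infty$ otherwise. Points are counted with multiplicity.
2. If $\operatorname{diam}\mathcal X=0$, then $S^\Lambda=-\infty$.
3. If $\operatorname{diam}\mathcal Y=0$, then $S^\Lambda=+\infty$.
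4. Otherwise,
$$S^\Lambda=\frac{\rho_{k'}(\mathcal Y,z)/\operatorname{diam}\mathcal Y}{\rho_k(\mathcal X,z)/\operatorname{diam}\mathcal X}.$$

This score is separate. For $\gamma>0$, let $f_\gamma=\mathbb 1\{S^\Lambda\ge\tau\}$ with $\tau=\operatorname{diam}\mathcal X/(\gamma\operatorname{diam}\mathcal Y)$, or $\tau=1$ if a diameter vanishes. Then $\alpha^{S^\Lambda}_\lambda\le R_\lambda(f_\gamma)$.

**Lemma B.1.** *Let $P,Q\in\mathcal M_{m,M}$. For $\mu$-almost every $z$, there is an integer $j\in[m,M]$ such that the following holds for all $\Lambda,\gamma$. In probability, $f_\gamma(z)\to1$ if $q(z)/p(z)<\Lambda\gamma^j$, and $f_\gamma(z)\to0$ if $q(z)/p(z)>\Lambda\gamma^j$.*

*Proof.* The Besicovitch differentiation theorem states that $P(B(z,\rho))/\mu(B(z,\rho))\to p(z)$ for $\mu$-almost every $z$, and likewise for $Q$ (Mattila, 1995, Ch. 2). At least one of $p(z),q(z)$ is positive. The definition of $\mathcal M_{m,M}$ then provides, almost everywhere, $j\in[m,M]$ and $\kappa\in(0,\infty)$ with
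$$P(B(z,\rho))=(p(z)+o(1))\kappa\rho^j,\qquad Q(B(z,\rho))=(q(z)+o(1))\kappa\rho^j. \tag{10}$$

If $j=0$, then $z$ is an atom of $\mu$. Rule 1 applies with probability tending to one, and the law of large numbers concludes.

If $j\ge1$, then $z$ is almost surely not a training point. When $P$ is a Dirac mass, $p(z)=0$ and rule 2 gives the claim. When only $Q$ is a Dirac mass, $q(z)=0$ and rule 3 gives it. Otherwise rule 4 applies with probability tending to one.

For $t>0$, the number of points of $\mathcal X$ within distance $(tk/(n\kappa))^{1/j}$ of $z$ is binomial with mean $k(tp(z)+o(1))$. Hence $k/(n\kappa\rho_k(\mathcal X,z)^j)\to p(z)$ in probability. The same argument for $\mathcal Y$ gives
$$\big(\rho_k(\mathcal X,z)/\rho_{k'}(\mathcal Y,z)\big)^j\to\frac{q(z)}{\Lambda p(z)}\in[0,\infty].$$
Under rule 4, $f_\gamma(z)=1$ exactly when this ratio of distances is at most $\gamma$. ∎

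### B.2 Theorem 3.2, item 2

Take $\Lambda=\sqrt{\lambda_-\lambda_+}$. For $\lambda\in[\lambda_-,\lambda_+]$, put $\gamma=(\lambda/\Lambda)^{2/(m+M)}$. For every $j\in[m,M]$,
$$\frac{\Lambda\gamma^j}{\lambda}=\Big(\frac\lambda\Lambda\Big)^{(2j-m-M)/(m+M)}\in[L^{-\theta},L^\theta].$$
By Lemma B.1, the expected integrand of (1) tends to zero wherever $q/(\lambda p)\notin[L^{-\theta},L^\theta]$. Elsewhere it is at most
$$|\lambda p-q|\le(L^\theta-1)\min(\lambda p,q).$$
Dominated convergence and (2) give $\limsup_n\mathbb E\hat\alpha_\lambda\le L^\theta\alpha_\lambda$. Since (2) also gives $\liminf_n\mathbb E\hat\alpha_\lambda\ge\alpha_\lambda$, the case $L=1$ is consistency at the prescribed slope. ∎

### B.3 Theorem 3.3, sufficiency and minimax value

Let $e$ satisfy (4). We may assume that it is finite somewhere. Define the nondecreasing function
$$F(r)=\min\Big\{1,\ \inf_{\lambda>r}\frac{e(\lambda)}{\lambda/r-1}\Big\}.$$
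By (4), $1-F(r)\le e(\lambda)/(r/\lambda-1)$ for all $\lambda<r$. Using a slope at which $e$ is finite, we get $F(0+)=0$ and $F(\infty)=1$.

Draw the seed $\Lambda\in(0,\infty)$ with distribution function $r\mapsto F(r+)$. Taking one-sided limits gives
$$\mathbb P(\Lambda\le r)\le\frac{e(\lambda)}{\lambda/r-1}\quad(r<\lambda),\qquad \mathbb P(\Lambda\ge r)\le\frac{e(\lambda)}{r/\lambda-1}\quad(r>\lambda).$$

Use the score $S^\Lambda$ and, for every slope, the classifier $f_1$. Fix $\lambda$ with $e(\lambda)<\infty$, and apply Lemma B.1 at a point where $q/p=r$.

- If $0<r<\lambda$, the wrong label costs $q(\lambda/r-1)$ in (1). The upper limit of its probability is at most $\mathbb P(\Lambda\le r)$.
- If $\lambda<r<\infty$, the wrong label costs $\lambda p(r/\lambda-1)$. The upper limit of its probability is at most $\mathbb P(\Lambda\ge r)$.
- If $r\in\{0,\infty\}$, the probability of the wrong label tends to zero. If $r=\lambda$, there is no cost.

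In all cases the expected integrand of (1) has upper limit at most $e(\lambda)\min(\lambda p,q)$. The reverse Fatou lemma and (2) give $\mathcal E_S(\lambda)\le e(\lambda)$.

It remains to compute the minimax value. The case $L=1$ was settled in B.2, so let $L>1$. Condition (4) at $(\lambda_-,r,\lambda_+)=(1/L,1,L)$ gives $\mathcal E_S(1/L)+\mathcal E_S(L)\ge L-1$.

Conversely, let $e=(L-1)/2$ on $[1/L,L]$ and $e=\infty$ elsewhere. The left-hand side of (4) is infinite unless both slopes lie in $[1/L,L]$. In that case, writing $x=\log r$, it is at least
$$\frac{L-1}2\left(\frac1{L\exp(x)-1}+\frac1{L\exp(-x)-1}\right)\ge1,$$
by convexity of $x\mapsto1/(L\exp(x)-1)$ on $(-\log L,\infty)$. Thus $e$ is achievable, and the minimax value is $(L-1)/2$. ∎
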